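# BEYOND SQUARE-ZERO LAYERS: A THIRD OF THE DIRECTIONS SUFFICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A residual stack of $D$ linear layers, each combining $q$ fixed matrices through context-dependent gates, uses $Q=qD$ matrix directions. For a target with $k$ independent gated directions, recent work on Matrix Zonotopic Attention proves that the optimal squared error is proportional to $k-Q$ at every depth, provided the directions lie in a particular square-zero algebra. We remove this restriction. For the same target, loss and width, the optimal error is $\Theta(kD^{-2Q/(k-Q)})$ whenever $Q/k$ is bounded away from one. With $q$ fixed, the error therefore diverges below a threshold at $Q/k=1/3$ and vanishes above it. At smaller budgets we obtain the exact asymptotic curve: it is Shannon's distortion–rate function, with each gate worth $\log D$ nats. The construction stores real numbers in the roots of a polynomial and additional bits in the assignment of those roots to layers. It uses commuting directions of polynomial norm and gates of logarithmic precision. If each gate is a single affine–tanh unit, the linear law returns exactly, for arbitrary directions.

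## 1 INTRODUCTION

Can depth replace matrix directions? An operator that varies with its context along $k$ independent directions can be represented by one layer with $k$ gated matrices. A stack with fewer gates cannot represent it exactly. However, products of layers trace out a curved set, which may pass close to most values of the operator.

Anonymous (2027, Theorem 4.3) determine the error when all products of directions vanish. Depth then has no effect: each missing direction costs the same amount. They note that this collapse fails outside their algebra, without determining what replaces it. Counting linear dimensions gives little information, since $D$ layers with one direction each can span $2^D-1$ directions.

We show that the unrestricted tradeoff is a power law in depth, with an exponent set by the direction budget. For example, $k/2$ layers with one direction each have total squared error of order $k$ inside the algebra and of order $1/k$ outside it. With such layers, any fixed total error requires $k/3+O(k/\log k)$ directions. Any fixed relative error can be reached with $O(k/\log k)$ directions, and we identify the optimal leading constant.

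Each gate enters the product affinely, so one gate alone can only move the operator along a line. The gain comes from a symmetry among gates. The unordered collection of $D$ gate values can set $D$ coordinates to any accuracy. Their assignment to layers remains free and carries $\log D!$ further nats. We build a stack that reads both messages without extra width, and a code that uses all but $O(1)$ of these nats per gate. A classical counting bound shows that no polynomial decoder of the same degree and number of inputs has a smaller order of error.

## 2 RELATED WORK

**Depth and conditional transformations.** The closest result is Theorem 4.3 of Anonymous (2027), whose target, loss and gate class we retain. Their Corollary B.3 extends the lower bound to small perturbations of the square-zero algebra. Zhang & Alanwar (2026) state a depth bound for attention networks using the same target directions, and leave open targets with nontrivial cross-layer products. Our Corollary 4.5 covers such targets for linear operator stacks; it does not address attention networks. Heo et al. (2026) relate the benefit of depth in sequence models to Lie algebra extensions. The benefit found here occurs with commuting matrices.

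**Approximation by polynomial images.** Deriving approximation lower bounds from sign patterns goes back to Warren (1968), and our lower bound applies his method. Zhang & Kileel (2023) bound covering numbers of polynomial images. Buchfink et al. (2023) bound polynomial widths through the linear span of the image. These results limit what polynomial decoders can do. Our main contribution is the matching construction within the much smaller class of matrix products.

**Permutations and source codes.** Multihomogeneous systems can have as many real solutions as their Bézout number (McLennan, 1999), which is $D!$ for $D$ multi-affine equations in $D$ unknowns. Approximation additionally requires the corresponding sheets to be nearly flat and well distributed. To place them, we combine ideas from permutation codes (Berger et al., 1972) and sequentially encoded sparse regression codes (Venkataramanan et al., 2014). We control the roots with the classical rank-one eigenvalue update (Golub, 1973).

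## 3 RESIDUAL MATRIX-BANK STACKS

### 3.1 Target, stack and error

Let $1\le k<d$ and $\mu=(c,z)\sim\mathcal N(0,I_d)$, with context $c\in\mathbb R^{d-1}$. Put

$$X=(\tanh c_1,\dots,\tanh c_k),\qquad \nu=\mathbb E X_1^2,\qquad U(x)=I+\sum_{l=1}^k x_l e_le_d^\top .$$

The target operator is $U(X)$. A stack with fixed *directions* $B_{tj}\in\mathbb R^{d\times d}$ and *gates* $a\in\mathbb R^Q$, where $Q=qD$, is

$$T(a)=\prod_{t=1}^D\Big(I+\sum_{j=1}^q a_{tj}B_{tj}\Big).$$

We study

$$\mathcal E(k,D,q)=\inf_{B,\,a(\cdot)}\ \mathbb E\,\big\|[U(X)-T(a(c))]\mu\big\|_2^2 ,$$

where $a(\cdot)$ ranges over square-integrable functions of the context. All our bounds are uniform in $d>k$. If the directions are restricted to $\{ue_d^\top:u\perp e_d\}$, the infimum is $\nu\max\{k-Q,0\}$ (Anonymous, 2027, Theorem 4.3).

### 3.2 The distortion–rate function

Logarithms are natural unless a base is shown. Define

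$$\Delta(R)=\inf\{\mathbb E(X_1-\widehat X_1)^2: I(X_1;\widehat X_1)\le R\}.$$

We use the following classical facts (Shannon, 1959; Berger, 1971).

- **Converse.** If $\widehat X$ takes at most $e^{kR}$ values, then $\mathbb E\|X-\widehat X\|^2\ge k\Delta(R)$.
- **Achievability.** For $R,\gamma>0$ and all large $\ell$, some set of at most $e^{\ell R}$ points quantizes $\ell$ independent copies of $X_1$ with mean squared error at most $\ell(\Delta(R)+\gamma)$.
- **Shannon lower bound.** $\Delta(R)\ge\sigma^2e^{-2R}$, where $\sigma^2$ is the entropy power of $X_1$. Here $\sigma=\exp\mathbb E\log\operatorname{sech}^2c_1\in(0,1)$.

The function $\Delta$ is convex, positive and tends to zero. It is therefore continuous and strictly decreasing on $(0,\infty)$.

## 4 THEORETICAL ANALYSIS

We first find the order of the error, then its exact limit at small budgets, and finally examine the roles of the gates and the target.

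### 4.1 What depth adds to a direction budget

**Theorem 4.1 (Unrestricted depth–direction tradeoff).** There is an absolute constant $c_*>0$ such that, whenever $Q=qD<k$,

$$\mathcal E(k,D,q)\ \ge\ c_*^{\,k/(k-Q)}\;k\,D^{-2Q/(k-Q)}. \tag{1}$$

For every $\delta\in(0,1)$ there is $C_\delta$ such that, whenever $Q\le(1-\delta)k$,

$$\mathcal E(k,D,q)\ \le\ C_\delta\;k\,D^{-2Q/(k-Q)}. \tag{2}$$

The bound (2) is achieved by pairwise commuting directions of spectral norm at most $k^{C_\delta}$, with gates in $[-1,1]$ having at most $C_\delta\log k$ binary digits.

**Corollary 4.2 (The one-third threshold).** Fix $q$. Uniformly for $\theta=Q/k$ in a compact subinterval of $(0,1)$,

$$\mathcal E=\Theta\big(k^{(1-3\theta)/(1-\theta)}\big).$$

For fixed $\varepsilon>0$ and $\kappa>-1$, the least budget with $\mathcal E\le\varepsilon k^{-\kappa}$ is

$$Q=\frac{1+\kappa}{3+\kappa}\,k+O\Big(\frac{k}{\log k}\Big).$$

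Table 1: Optimal total squared error with one direction per layer.

| Budget $Q$ | $k/5$ | $k/3$ | $k/2$ | $2k/3$ |
|---|---|---|---|---|
| Square-zero directions | $4\nu k/5$ | $2\nu k/3$ | $\nu k/2$ | $\nu k/3$ |
| Arbitrary directions | $\Theta(\sqrt k)$ | $\Theta(1)$ | $\Theta(k^{-1})$ | $\Theta(k^{-3})$ |

**Why the construction works.** Consider the map $(a_1,a_2)\mapsto(a_1+a_2,\ a_1a_2,\ a_1-a_2)$. Prescribing the sum near $0$ and the product near $-1$ leaves two solutions, with differences near $2$ and $-2$. After the first two coordinates are magnified, the image contains two nearly flat parallel sheets. Two gates thus carry two real numbers and one bit.

With $D$ gates, the roots of a polynomial give $D!$ sheets. Lemma B.1 realizes them as a matrix product and places them at the points of a code. Lemma C.1 supplies a code that is nearly as efficient as a grid. Running $q$ copies in parallel sets $Q$ coordinates accurately and leaves $(D!)^q\ge(D/e)^Q$ codewords for the other $k-Q$. Each of those coordinates is resolved to order $D^{-Q/(k-Q)}$.

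**Why it is optimal.** The stack is a polynomial of degree at most $D$ in $Q$ variables, which limits the number of grid cells it can visit. The proof of (1) uses nothing else. In the range of (2), residual stacks therefore match arbitrary polynomial decoders of that degree up to a constant factor. Appendices A–C give the proofs.

### 4.2 One gate is worth $\log D$ nats

**Theorem 4.3 (Exact limiting curve).** If $D\to\infty$ and $Q\log D/k\to R\in(0,\infty)$, with $q$ allowed to vary, then

$$\frac{\mathcal E(k,D,q)}{k}\longrightarrow\Delta(R).$$

In particular, for fixed $q$, the least budget with $\mathcal E\le k\Delta(R)$ is $(1+o(1))\,Rk/\log k$.

The square-zero class needs $(1-\Delta(R)/\nu)k+O(1)$ directions for this accuracy.

**Proof idea.** Here $Q=o(k)$, so the coordinates that are set accurately are negligible, and almost all information lies in the permutation. Each root selects one of the unused layers, and this choice indexes a block of an optimal source code. Appendix C.3 gives the proof.

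### 4.3 The gain depends on the gates

The *native* gates of Matrix Zonotopic Attention have the form $\tanh(w^\top c+b)$.

**Proposition 4.4 (Native gates restore the linear law).** Over stacks with arbitrary directions and $Q$ native gates, the optimal error is exactly $\nu\max\{k-Q,0\}$.

The linear law therefore holds under either of two restrictions: square-zero directions or native gates. It fails when both are lifted. The algebraic form of the target is inessential once fixed projections are allowed.

**Corollary 4.5 (Every orthonormal bank).** Let $M_1,\dots,M_k\in\mathbb R^{m\times m'}$ be Frobenius-orthonormal and let $M_0$ be arbitrary. Approximate $M_0+\sum_lX_lM_l$ in mean squared Frobenius norm by stacks of any width, with fixed linear maps allowed before, between and after the layers. The optimal error satisfies (1), (2), Corollary 4.2 and Theorem 4.3.

Appendix D proves both statements.

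## 5 DISCUSSION AND LIMITATIONS

The number of independent target directions governs exact representation: by (1), the infimum is positive for every $Q<k$. Approximation is governed by an information budget, to which each gate contributes one real coordinate and about $\log D$ nats.

The gain requires a gate function that encodes the whole context, and Proposition 4.4 shows that single affine–tanh units cannot do this. We do not charge for computing the gates or claim that training finds the construction. The precision bound concerns gate values, with matrix arithmetic taken to be exact. We have not determined the leading constant at proportional budgets, the order of the error as $Q/k\to1$, or the tradeoff for unequal numbers of directions per layer.

## A COUNTING THE OUTPUTS OF A STACK

We use Warren's bound in the form given by Goldberg & Jerrum (1995): if $m\ge Q$, then $m$ real polynomials of degree at most $D$ in $Q$ variables realize at most $(8eDm/Q)^Q$ sign vectors in $\{-,0,+\}^m$.

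### A.1 Proof of Theorem 4.1 (lower bound)

**Step 1: isolate one column.** Let $F(a)$ consist of the first $k$ coordinates of $T(a)e_d$. Each is a polynomial of degree at most $D$. Since $z$ is independent of $c$, centered and of unit variance,

$$\mathbb E\|[U(X)-T(a(c))]\mu\|^2\ge\mathbb E\|X-F(a(c))\|^2. \tag{A.1}$$

**Step 2: round it.** Put $\theta=Q/k<1$ and fix an integer $L\ge1$. Divide $[-1,1]$ into $L$ equal intervals. Clip each coordinate of $F(a)$ to $[-1,1]$ and round it to the midpoint of its interval. The result is determined by the signs of the $kL$ polynomials $F_l+1-2j/L$, $1\le j\le L$. It therefore takes at most $(8eDL/\theta)^Q$ values.

Clipping does not increase the distance to $X$, and rounding adds at most $\sqrt k/L$. The converse in Section 3.2 gives

$$\sqrt{\mathcal E/k}+\frac1L\ \ge\ \Delta\Big(\theta\log\frac{8eDL}{\theta}\Big)^{1/2}. \tag{A.2}$$

**Step 3: choose the resolution.** We have $(8e/\theta)^\theta\le8e$ on $(0,1]$. By the Shannon lower bound, the right side of (A.2) is at least $c_0(DL)^{-\theta}$, where $c_0=\sigma/(8e)$. Let

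$$L_0=(2D^\theta/c_0)^{1/(1-\theta)}\ge1,\qquad L=\lceil L_0\rceil .$$

Then $c_0(DL)^{-\theta}\ge2/L$, so $\sqrt{\mathcal E/k}\ge1/L\ge1/(2L_0)$. This proves (1) with $c_*=(c_0/4)^2$. □

## B STACKS REALIZE PERMUTATION CODES

A *permutation code* with $D$ slots in $\mathbb R^n$ consists of:

- a partition of the slots $[D]$ into nonempty sets $J_1,\dots,J_p$, with weights $w_i\in(0,1]$ for $i\in[D]$;
- a splitting of the coordinates into blocks, $\mathbb R^n=\bigoplus_{b=1}^p\mathbb R^{r_b}$, with $r_b\ge0$;
- dictionary vectors $v_{b,t}\in[-7,7]^{r_b}$, for $b\in[p]$ and layers $t\in[D]$.

A permutation $\pi$ assigns slots to layers. Its codeword $y(\pi)$ has blocks

$$y(\pi)_b=\sum_{i\in J_b}w_i\,v_{b,\pi(i)}.$$

Write $\mathcal C=\{y(\pi):\pi\in S_D\}$. Deleting coordinates from a permutation code gives another permutation code.

### B.1 One direction per layer

**Lemma B.1 (Realization).** Fix such a code, a permutation $\pi_0$ and $\gamma\in(0,1)$. Let $k=D+n<d$. There are commuting matrices $B_1,\dots,B_D$ and measurable gates $a(x,\pi)\in[-1,1]^D$ such that

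$$\Big\|\prod_{t=1}^D(I+a_tB_t)-U\big(x,\ y(\pi)-y(\pi_0)\big)\Big\|_2\le\gamma$$

for all $x\in[-1,1]^D$ and $\pi\in S_D$. The matrices are supported on rows $1,\dots,k$ and columns $1,\dots,k,d$. Their norms are $(2k/\gamma)^{O(1)}$, and each gate has $O(\log(2k/\gamma))$ binary digits. The implied constants are absolute.

*Proof.* Relabel the dictionary so that $\pi_0=\mathrm{id}$. Let $0<\omega\le1/(100k)$ and $\tau=\omega^4$. For $\zeta\in\mathbb R^D$ write $P_\zeta(s)=\prod_i(s-\zeta_i)$.

**Step 1: place roots and eigenvalues.** List the weights of each $J_b$ in nondecreasing order and add $j\omega$ to the $j$th. The new weights $w_i'$ lie in $[\omega,2]$ and differ by at least $\omega$ within $J_b$. Define the roots

$$\xi_i=b+\omega^2/w_i'\in[b+\omega^2/2,\ b+\omega],\qquad i\in J_b .$$

Let $i_b$ index the smallest root of $J_b$, and set $\lambda_{i_b}=b$. For every other $i\in J_b$, let $\lambda_i$ be the midpoint of $\xi_i$ and the next smaller root. The intervals $[\lambda_i,\xi_i]$ are disjoint and have length at most $\omega$. Distinct roots differ by at least $\omega^3/4$, so $|\xi_i-\lambda_j|\ge\omega^3/8$ for all $i,j$.

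**Step 2: encode $x$ in the roots.** Partial fractions give

$$\frac{P_\xi(s)}{P_\lambda(s)}=1-\sum_j\frac{\rho_j}{s-\lambda_j},\qquad \rho_j=(\xi_j-\lambda_j)\prod_{i\ne j}\frac{\lambda_j-\xi_i}{\lambda_j-\lambda_i}>0 .$$

Put $u_j(x)=\sqrt{\rho_j(1+\tau x_j)}$. The symmetric matrix $\operatorname{diag}(\lambda)+u(x)u(x)^\top$ has characteristic polynomial

$$P_\lambda(s)\Big(1-\sum_j\frac{u_j(x)^2}{s-\lambda_j}\Big).$$

At $x=0$ its eigenvalues are the $\xi_i$, and taking traces gives $\|u(0)\|^2=\sum_i(\xi_i-\lambda_i)\le1$. For general $x$, let $\zeta_i$ be its eigenvalues, indexed in the same relative order as the $\xi_i$. We have $\|u(x)-u(0)\|\le\tau$. Evaluation at $\lambda_j$ and Weyl's inequality give

$$P_\zeta(\lambda_j)=(1+\tau x_j)P_\xi(\lambda_j),\qquad|\zeta_i-\xi_i|\le3\tau. \tag{B.1}$$

In particular, $|\zeta_i-\lambda_j|\ge\omega^3/16$ for all $i,j$.

**Step 3: assign roots to layers.** Identify $\mathbb R^k$ with $\mathbb R^D\oplus\bigoplus_b\mathbb R^{r_b}$. Let $\Lambda$ be diagonal, equal to $\lambda_i$ on $e_i$ for $i\le D$ and to $b$ on block $b$. Define

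$$N_t=\sum_bv_{b,t}\,e_{i_b}^\top,\qquad\Lambda_t=\Lambda-\tau\omega^2N_t .$$

Each $N_t$ commutes with $\Lambda$ because $\lambda_{i_b}=b$. Also $N_tN_{t'}=0$ for all $t,t'$. Thus the $\Lambda_t$ commute, and for $s$ outside the spectrum of $\Lambda$,

$$\Lambda_t-sI=(\Lambda-sI)\big(I+\tau\omega^2(sI-\Lambda)^{-1}N_t\big). \tag{B.2}$$

Multiplying these identities gives

$$\prod_i(\Lambda_{\pi(i)}-\zeta_iI)=P_\zeta(\Lambda)\big(I+\tau W(\zeta,\pi)\big),\qquad W(\zeta,\pi)=\sum_b\sum_{i=1}^D\frac{\omega^2}{\zeta_i-b}\,v_{b,\pi(i)}e_{i_b}^\top .$$

Set $\Phi_t=(\Lambda_t-\xi_tI)^{-1}$, which does not depend on $x$ or $\pi$. Choose the gates $a_{\pi(i)}=\xi_{\pi(i)}-\zeta_i$. For $t=\pi(i)$ we have $I+a_t\Phi_t=(\Lambda_t-\zeta_iI)\Phi_t$. Hence, by (B.1),

$$G:=\prod_t(I+a_t\Phi_t)=(I+\tau\Gamma)(I+\tau W),\qquad W=W(\zeta,\pi)-W(\xi,\mathrm{id}).$$

Here $\Gamma$ is diagonal, equal to $x_i$ on $e_i$ for $i\le D$ and to $x_{i_b}$ on block $b$.

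**Step 4: magnify one column.** Let $\mathbf 1=e_1+\dots+e_D$. On $\mathbb R^k\oplus\mathbb Re_d$ put

$$S=\begin{pmatrix}I&\mathbf 1/\tau\\0&1\end{pmatrix},\qquad B_t=S^{-1}\begin{pmatrix}\Phi_t&0\\0&0\end{pmatrix}S=\begin{pmatrix}\Phi_t&\Phi_t\mathbf 1/\tau\\0&0\end{pmatrix},$$

and extend $B_t$ by zero on the other coordinates. These matrices commute, and on this subspace

$$T(a)=\prod_t(I+a_tB_t)=\begin{pmatrix}G&\ \Gamma\mathbf 1+W\mathbf 1+\tau\Gamma W\mathbf 1\\0&1\end{pmatrix}.$$

For $i\in J_b$, (B.1) gives $\omega^2/(\zeta_i-b)=w_i'+O(\omega^2)=w_i+O(k\omega)$. For $i\notin J_b$, this coefficient has magnitude at most $2\omega^2$. The same estimates hold for $\xi$. Consequently

$$\Gamma\mathbf 1=(x,0),\qquad\big\|W\mathbf 1-(0,\ y(\pi)-y(\mathrm{id}))\big\|=O(k^3\omega),\qquad\|W\|_2=O(k^2).$$

Also $\|G-I\|_2=O(k^2\tau)$. The total error is $O(k^3\omega)$, which is at most $\gamma/2$ for $\omega=\gamma/(Ck^3)$ with a large absolute constant $C$.

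**Step 5: norms and precision.** By (B.2) and the separation from the $\lambda_j$, the inverse $(\Lambda_t-sI)^{-1}$ has norm $(k/\omega)^{O(1)}$ whenever $s$ is one of the $\xi_i$ or $\zeta_i$. The same bound holds for $S^{\pm1}$. It therefore holds for $B_t$ and for

$$B_t(I+a_tB_t)^{-1}=S^{-1}\begin{pmatrix}(\Lambda_t-\zeta_{\pi^{-1}(t)}I)^{-1}&0\\0&0\end{pmatrix}S .$$

Commutativity gives

$$T(a+\epsilon)=T(a)\prod_t\big(I+\epsilon_tB_t(I+a_tB_t)^{-1}\big).$$

Since $\|T(a)\|_2=O(k^2)$, gate perturbations of size $(\gamma/2k)^{C'}$ change the product by at most $\gamma/2$, for a large absolute constant $C'$. Finally, $|a_t|\le k$. Replace $(a_t,B_t)$ by $(a_t/k,kB_t)$ and round the gates. □

### B.2 Several directions per layer

**Lemma B.2 (From codes to prediction error).** Let $Q=qD<k$ and $n=\lceil k/q\rceil-D$. Let $Y$ consist of $n$ independent copies of $X_1$. For a random permutation code $\mathcal C\subset\mathbb R^n$ with $D$ slots, independent of $Y$, put

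$$\eta=\big(\mathbb E\operatorname{dist}^2(Y,\mathcal C)\big)^{1/2}+\big(\mathbb E\operatorname{dist}^2(0,\mathcal C)\big)^{1/2}.$$

For every $\gamma\in(0,1)$ there are a stack and a function $\widehat X$ of the context such that

$$\|T(a(c))-U(\widehat X)\|_2\le q\gamma\ \text{ for all }c,\qquad\mathbb E\|X-\widehat X\|^2\le q\eta^2. \tag{B.3}$$

The stack has the commutativity, norm and precision properties of Lemma B.1. Its root mean squared prediction error is at most $\sqrt q\,\eta+q\gamma\sqrt{k+1}$. In particular, $\mathcal E\le q\eta^2$.

*Proof.* By Jensen's inequality, some realization of the code satisfies

$$\big(\mathbb E_Y\operatorname{dist}^2(Y,\mathcal C)\big)^{1/2}+\operatorname{dist}(0,\mathcal C)\le\eta .$$

Fix it, and let $y(\pi_0)$ be a shortest codeword. Split $[k]$ into $q$ groups of size $D+n$ or $D+n-1$, deleting one coordinate of the code for the smaller groups.

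Apply Lemma B.1 in each group. Take $x$ to be the first $D$ coordinates of $X$ in the group, and let $y(\pi)$ be a nearest codeword to the remaining coordinates, with ties broken in a fixed order. Define $\widehat X=(x,\ y(\pi)-y(\pi_0))$ on that group. Its mean squared error is at most $\eta^2$.

Give layer $t$ the $t$th direction of every group. Products of directions from different groups vanish because of their supports. Hence all directions commute, and $T-I$ is the sum of the corresponding differences for the groups. This proves (B.3).

Finally, $[U(X)-U(\widehat X)]\mu$ has norm $|z|\,\|X-\widehat X\|$, and $T-U(\widehat X)$ reads only $k+1$ coordinates of $\mu$. Minkowski's inequality gives the prediction bound. □

## C EFFICIENT PERMUTATION CODES

Each layer can be assigned to only one slot, so a desired dictionary vector may be unavailable. The first construction handles this with random offsets, which provide many alternative digit expansions of the same point.

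### C.1 A code that loses a constant number of bits per slot

**Lemma C.1 (Covering the cube).** Let $K\ge1$ and $D\le Kn$. There is a random permutation code in $\mathbb R^n$ with $D$ slots such that, for every fixed $y\in[-1,1]^n$,

$$\mathbb E\operatorname{dist}^2(y,\mathcal C)\le C_K\,n\,D^{-2D/n}.$$

*Proof.* **Step 1: one round of digits.** Let $r\ge2$, $1\le m\le r$ and $\mathcal A_r=\{\pm1,\pm3,\pm5,\pm7\}^r$. Every point of $[-1,1]^r$ has an expansion $\sum_{i\ge1}8^{-i}\alpha_i$ with $\alpha_i\in\mathcal A_r$. The tail after $m$ terms has maximum norm at most $8^{-m}$. For a uniform point, the $\alpha_i$ are independent and uniform.

Independently draw $8^r$ *digits* uniformly from $\mathcal A_r$ and $8^r$ *offsets* uniformly from $[-2,2]^r$. Fix $y\in[-1,1]^r$. We claim that, except with probability $2\exp(-2^r/1000)$, some drawn offset $\alpha_0$ and distinct drawn digits $\alpha_1,\dots,\alpha_m$ satisfy

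$$\Big\|y-\sum_{i=0}^m8^{-i}\alpha_i\Big\|_\infty\le8^{-m}. \tag{C.1}$$

The expected fraction of $\mathcal A_r$ that is drawn is at least $1-1/e>0.63$. By the bounded-differences inequality, this fraction is at least $0.6$ except with probability $\exp(-0.0018\cdot8^r)$. Condition on such a draw.

For one offset, $y-\alpha_0$ lies in $[-1,1]^r$ with probability $2^{-r}$, and is then uniform there. We have $m\le0.1\cdot8^r$. So each of its first $m$ digits has conditional probability at least $1/2$ of being among those drawn and different from its predecessors. An offset therefore succeeds with probability at least $2^{-r-m}\ge4^{-r}$. All $8^r$ offsets fail with probability at most $\exp(-2^r)$, which proves the claim.

**Step 2: choose the blocks.** Put

$$H=\lceil3K\rceil,\qquad\beta=\frac Dn\log_8D,\qquad r(j)=\Big\lfloor\log_8\frac{j}{4H}\Big\rfloor .$$

The required bound is $C_Kn8^{-2\beta}$. There are positive $D_0$ and $A$, depending only on $K$, such that for $D\ge D_0$:

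- $r(j)\ge\frac13\log_8D\ge2$ for all $j\ge\sqrt D$;
- $H(1+\frac13\log_8D)\le\sqrt D$;
- $\sum_{\sqrt D\le j\le D}r(j)\ge D(\log_8D-A)$.

The last property follows from $D!\ge(D/e)^D$, since the terms with $j<\sqrt D$ contribute at most $D$ to $\log_8D!$.

Let $m=\lfloor(\beta-KA)/H\rfloor-1$ and $s=H(m+1)$. If $D<D_0$ or $m<1$, then $\beta$ is bounded in terms of $K$, and the zero dictionary suffices. Otherwise $m\le\frac13\log_8D$ and $s\le\sqrt D$.

For every $b\ge1$ with $D_b:=D-(b-1)s\ge\sqrt D$, create a block with $s$ slots and dimension $r_b=r(D_b)\ge m$. These blocks use at most $D$ slots. Any leftover slots form a block of dimension zero. The intervals $(D_b-s,D_b]$ cover the integers between $\sqrt D$ and $D$, so

$$s\sum_br_b\ge D(\log_8D-A)\ge n(\beta-KA)\ge ns .$$

The blocks thus have at least $n$ coordinates in total. Pad $y$ with zeros, and delete the surplus coordinates at the end.

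**Step 3: draw the dictionary.** Index the slots of a block by pairs $(h,i)$, with $0\le h<H$ and $0\le i\le m$. Give slot $(h,i)$ weight $8^{-hm-i}$. Independently for every block $b$ and layer $t$, draw a uniform label from

$$\{0,\dots,H-1\}\times\{\text{digit},\text{offset}\}.$$

Then draw $v_{b,t}$ from the digit or offset distribution in dimension $r_b$, as the label indicates. The law of this code does not depend on $y$.

**Step 4: encode sequentially.** Process the blocks in order. When block $b$ is reached, $D_b\ge4H8^{r_b}$ layers are unused. This set is independent of the labels and vectors of block $b$. By the Chernoff bound, each of the $2H$ labels occurs on at least $8^{r_b}$ unused layers, except with total probability $2H\exp(-8^{r_b}/4)$.

Start with the residual equal to block $b$ of $y$. In round $h$, apply Step 1 to $8^{hm}$ times the current residual. Use the first $8^{r_b}$ unused layers bearing each of the two labels of that round. Conditional on the labels and earlier blocks, their vectors are independent of the residual. On success, assign the selected layers to the slots $(h,0),\dots,(h,m)$ and subtract their weighted vectors.

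Different rounds use different layers. By (C.1), after $H$ successful rounds the residual has maximum norm at most

$$8^{-Hm}\le8^{KA+2H}\,8^{-\beta}.$$

If any stage fails, assign arbitrary unused layers to the $s$ slots instead. The weights sum to at most $(8/7)^2$, so each coordinate then has error below $11$. Since $2^{r_b}\ge D^{1/9}$, the block fails with probability at most

$$4H\exp(-D^{1/9}/1000)\le C_K'D^{-2K}\le C_K'8^{-2\beta}.$$

Every coordinate therefore has mean squared error $O_K(8^{-2\beta})$. Summing over the $n$ retained coordinates proves the lemma. □

### C.2 Proofs of Theorem 4.1 (upper bound) and Corollary 4.2

Let $K=1/\delta$ and $n=\lceil(k-Q)/q\rceil$. Then $D/n\le Q/(k-Q)\le K$ and $qn\le k-Q+q\le k$. Moreover,

$$\frac{Q}{k-Q}-\frac Dn\le\frac{Q}{k-Q}-\frac{Q}{k-Q+q}\le\frac{Qq}{(k-Q)^2}\le\frac{K^2}{D}.$$

Since $D^{2/D}\le e$, Lemma C.1 gives a code for which the quantity $\eta$ in Lemma B.2 satisfies

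$$q\eta^2\le4C_K\,qn\,D^{-2D/n}\le4C_Ke^{K^2}\,k\,D^{-2Q/(k-Q)}.$$

Take $\gamma=k^{-K-2}$. Then $q\gamma\sqrt{k+1}\le k^{-K}\le D^{-Q/(k-Q)}$. Lemma B.2 now gives (2), with the stated norms and precision. □

For the corollary, fix $q$ and let $\theta$ range over a compact subinterval of $(0,1)$. Then $\log D=\log k+O(1)$, so

$$\log\mathcal E=\phi(\theta)\log k+O(1),\qquad\phi(\theta)=\frac{1-3\theta}{1-\theta}.$$

We have $\phi'\le-2$, and $\phi(\theta_*)=-\kappa$ at $\theta_*=(1+\kappa)/(3+\kappa)$. For a large constant $C$, the required accuracy therefore holds at $\theta=\theta_*+C/\log k$ and fails at $\theta=\theta_*-C/\log k$. Rounding $Q$ to a multiple of $q$ changes $\theta$ by $O(1/k)$. Finally, $\mathcal E$ is nonincreasing in $D$, because added layers may have zero directions. □

### C.3 Proof of Theorem 4.3 (exact limiting curve)

**Step 1: lower limit.** Here $\theta=Q/k\to0$. For fixed $L$, it follows that $\theta\log(8eDL/\theta)\to R$. Take the limit in (A.2) and then let $L\to\infty$. This gives $\liminf\mathcal E/k\ge\Delta(R)$.

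**Step 2: a source code.** Fix $\gamma>0$. By achievability and continuity, there are $0<R'<R$, an integer $\ell$ and a set $\mathcal W\subset[-1,1]^\ell$ such that $0\in\mathcal W$, $|\mathcal W|\le e^{\ell R'}$, and the quantization error is at most $\ell(\Delta(R)+\gamma)$. Indeed, clipping codewords does not increase the error, and adjoining zero costs a vanishing rate as $\ell$ grows.

Choose $\alpha\in(0,1)$ with $\alpha^2R>R'$, and put

$$p=\lfloor\alpha D\rfloor,\qquad m=\Big\lfloor\frac{\alpha\log D}{\ell R'}\Big\rfloor .$$

Use $p$ blocks, each with dimension $m\ell$ and one slot of weight one. Draw all their dictionary vectors independently and uniformly from $\mathcal W^m$, which has at most $D^\alpha$ elements. Leftover slots form a block of dimension zero.

The total dimension is $pm\ell\sim\alpha^2D\log D/R'$. This eventually exceeds $n=\lceil k/q\rceil-D\sim D\log D/R$. Retain the first $n$ coordinates.

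**Step 3: find the words.** Fix a word in $\mathcal W^{pm}$. Process its blocks in order, choosing an unused layer with the required vector if one exists, and any unused layer otherwise. At least $(1-\alpha)D$ layers are available at each step, and they are independent of the current block's dictionary. Each block therefore fails with probability at most

$$f=\exp\big(-(1-\alpha)D^{1-\alpha}\big)\longrightarrow0 .$$

The first $n$ coordinates of the word have expected squared distance at most $4nf$ from the code.

Apply this bound to the zero word. Apply it also to the segmentwise quantization of $Y$, after extending $Y$ to length $pm\ell$ by independent copies of $X_1$. In Lemma B.2 we obtain

$$\eta\le\sqrt{(n+\ell)(\Delta(R)+\gamma)}+4\sqrt{nf}.$$

Since $n\to\infty$ and $qn\le k$, we have $\limsup\mathcal E/k\le\Delta(R)+\gamma$. Letting $\gamma\to0$ proves the limit.

**Step 4: the least budget.** For fixed $q$ and $Q\sim R_1k/\log k$, we have $\log D\sim\log k$, and hence $\mathcal E/k\to\Delta(R_1)$. Take $R_1$ on either side of $R$. Strict monotonicity of $\Delta$ and monotonicity of $\mathcal E$ in $D$ give the last assertion. □

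## D NATIVE GATES AND GENERAL BANKS

### D.1 Proof of Proposition 4.4 (native gates)

Let $P$ be the orthogonal projection onto the span of the $Q$ gate weight vectors. The vector $F(a(c))$ in (A.1) is a function of $Pc$. The error is therefore at least

$$\sum_{l=1}^k\Big(\nu-\mathbb E\big[\mathbb E[X_l\mid Pc]^2\big]\Big).$$

Expand $\tanh=\sum_{j\ge1}t_jh_j$ in orthonormal Hermite polynomials, so that $\sum_jt_j^2=\nu$. Mehler's formula gives

$$\mathbb E\big[\mathbb E[X_l\mid Pc]^2\big]=\sum_{j\ge1}t_j^2\,\|Pe_l\|^{2j}\le\nu\|Pe_l\|^2 .$$

Since $\sum_{l\le k}\|Pe_l\|^2\le\min\{k,Q\}$, the error is at least $\nu\max\{k-Q,0\}$. As in Anonymous (2027), equality is attained by the directions $e_le_d^\top$ with gates $\tanh c_l$, for $l\le\min\{k,Q\}$. □

### D.2 Proof of Corollary 4.5 (every orthonormal bank)

Let $\widehat T(a)$ be an admissible approximant and put $F_l(a)=\langle\widehat T(a)-M_0,M_l\rangle_F$. These are polynomials of degree at most $D$. By Bessel's inequality, the error is at least $\mathbb E\|X-F(a(c))\|^2$. This replaces (A.1), so (A.2) and both lower bounds follow unchanged.

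For the upper bounds, take the stack of Lemma B.2 with $d=k+1$, and replace each direction $B$ by $B\otimes I_{m'}$. Use the input map $e_d\otimes I_{m'}$ and the output map $[M_1\ \cdots\ M_k\ M_0]$. Then

$$[M_1\ \cdots\ M_k\ M_0]\,\big(U(\widehat X)\otimes I_{m'}\big)\,(e_d\otimes I_{m'})=M_0+\sum_l\widehat X_lM_l .$$

Orthonormality and (B.3), with $\gamma\to0$, show that the optimal error is at most $q\eta^2$. The estimates of Appendices C.2 and C.3 now apply unchanged. □
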